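\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Myopic Active Learning Is Nearly Bayes-Optimal\\ Under Self-Induced Boltzmann Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian process $f$ is to be learned under the Boltzmann weights $P_f\propto e^{\lambda f+b}$ that it induces. Because observations reveal where accuracy will be needed, the optimal policy has to plan ahead. We show that one-step variance reduction nearly matches it, for every prior, bias and budget. At a fixed noise level, the myopic rule comes within $\delta$ of the weighted posterior variance of the best adaptive $T$-query policy after $O((1+|\lambda|)^2T\log(1/\delta))$ queries. The exponent of $\lambda$ is sharp over general query sets. On $N$ target points, $T\,\mathrm{polylog}(N/\delta)$ queries suffice at every temperature, including zero. With an overhead polynomial in $\lambda$, the rule also comes within a factor $1+\varepsilon$ of the mean squared error of the best policy and estimator. The variance guarantee extends to noise-free queries, continuous domains and non-Boltzmann weights. No submodularity is assumed. The proofs rest on an exact identity for the change in $P_f$ when everything an adaptive policy has learned is resampled.
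\end{abstract}

\section{Introduction}

When evaluations of a function are expensive, its surrogate should be accurate where it will be used. For a potential energy surface, that region is determined by the unknown surface itself. \citet{qing} formalized this as active learning under a \emph{self-induced distribution} (SID): the function $f$ has a Gaussian process (GP) prior, and squared error is averaged under $P_f\propto e^{\lambda f+b}$. They proposed two approximations to one-step integrated variance reduction (iVAR). Their error bounds have leading term $\gamma_T/T$, where $\gamma_T$ is the maximum information gain, multiplied by a factor exponential in $|\lambda|$. They name this factor as a limitation, and ask for input-dependent analyses, for a treatment of $\lambda\to\infty$, and for guarantees beyond Boltzmann weights.

A bound in terms of $\gamma_T$ cannot show that a rule makes good use of the weights, since uncertainty sampling ignores them and satisfies such a bound too \citep{srinivas}. We therefore compare with the best adaptive policy \emph{for the given instance}. For a known target distribution that policy is a fixed design, and greedy selection has guarantees against it \citep{bian,chamon,mussmann}. Under an SID it is a decision tree, which may spend queries on locating the mass of $P_f$ and collect the benefit much later. The usual tool for such comparisons, adaptive submodularity \citep{golovin}, fails even at $\lambda=0$.

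\textbf{Contributions} We prove that a policy cannot locate the mass of $P_f$ without making queries that already look useful one step ahead.
\begin{itemize}
\item We bound the value of adaptivity by $(1+|\lambda|)^2$ for every Gaussian prior, and by a polylogarithm uniformly in $\lambda$ (Theorem~\ref{thm:dec}). The theorem also covers random-utility weights and weights generated by dynamics.
\item We deduce that exact iVAR matches the weighted variance of the optimal adaptive policy with a correspondingly larger budget and no multiplicative loss (Theorem~\ref{thm:var}). A $(1+\varepsilon)$ version allows noise-free queries.
\item We obtain $(1+\varepsilon)$ guarantees against all policies and estimators for the weighted mean squared error (MSE) and, with a centered rule, for learning $P_f$ itself (Theorems~\ref{thm:bayes} and~\ref{thm:hell}).
\item We show that $\lambda^2$ is sharp up to logarithms (Proposition~\ref{prop:lower}), and that the closed-form approximation \texttt{AB-SID-iVAR} can need an overhead of $e^{\Omega(\lambda^2)}$ (Proposition~\ref{prop:ab}).
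\end{itemize}
Earlier work is discussed in Appendix~\ref{app:rel}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}

\subsection{Gaussian Processes}

Let $\cX$ be a set of target points and $\cZ$ a set of query points; \citet{qing} take $\cZ=\cX$. The function $f$ is a GP on $\cX\cup\cZ$ with mean $\mu_0$ and kernel $k_0$. A query at $z$ returns $f(z)$ plus independent $\mathcal N(0,\tau^2)$ noise. A \emph{policy} chooses $z_{t+1}$ from the history $\cD_t$, which includes its internal randomness. Given $\cD_t$, the function is a GP with mean $\mu_t$, kernel $k_t$ and variance $\sigma_t^2(x)=k_t(x,x)$, where
\begin{equation}\label{eq:update}
\mu_{t+1}=\mu_t+u_t\xi_t,\qquad k_{t+1}=k_t-u_tu_t^\top,\qquad
u_t=\frac{k_t(\cdot,z_{t+1})}{\sqrt{\sigma_t^2(z_{t+1})+\tau^2}}.
\end{equation}
Here $\xi_t$ is standard normal given $\cD_t$, and $0/0=0$. We summarize a run of $T$ queries by the following functions on $\cX$:
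\[
m=\mu_T-\mu_0,\qquad A=k_0-k_T\succeq0,\qquad a(x)=A(x,x),\qquad \bar a(x)=\E a(x).
\]
By Eq.~\ref{eq:update}, $\E m(x)=0$ and $\E m(x)^2=\bar a(x)$.

\subsection{Regularity Assumptions}

\begin{assumption}[Bounded Variance]\label{ass:k}
The kernel satisfies $k_0(x,x)\le1$ on $\cX\cup\cZ$. Except in Proposition~\ref{prop:cont}, $|\cX|=N$ with $2\le N<\infty$.
\end{assumption}

Neither stationarity nor smoothness is required. Throughout, $\delta\in(0,1/3]$, $\varepsilon\in(0,1]$, $C$ is an absolute constant that may change between occurrences, and
\[
L=\log(N/\delta),\qquad L_0=\log(1/\delta),\qquad \kappa=1+\tau^{-2}.
\]
The following confidence bound uses the method of mixtures \citep{delapena}.

\begin{lemma}[Self-Normalized Bound]\label{lem:sn}
Let $w$ be a random function with $\E e^{sw(x)-s^2a(x)/2}=1$ for all $s\in\mathbb R$ and $x\in\cX$; by Eq.~\ref{eq:update}, $w=m$ is an example. Every random point $Y\in\cX$, however it depends on $w$ and $a$, satisfies
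$\E w(Y)^2\le 6L\,(\E a(Y)+\delta)$.
\end{lemma}

\section{Problem Setting and Performance Analysis}

An SID maps each function $f$ to a distribution $P_f$ on $\cX$. Given $f$, a test point $X\sim P_f$ is drawn independently of the data. Write $d_H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and recall that $d_H^2\le\KL$.

\begin{assumption}[Self-Induced Distribution]\label{ass:sid}
The SID has one of three forms.
\begin{itemize}
\item[(B)] \emph{Boltzmann}: $P_f(x)=Z_f^{-1}e^{\lambda f(x)+b(x)}$, with $\lambda\in\mathbb R$ and $b$ known.
\item[(U)] \emph{Random utility}: $X$ maximizes $f+U$, where $U\in[-\infty,\infty)^{\cX}$ has a finite coordinate and is independent of $f$ and the data.
\item[(S)] \emph{Stable}: $d_H^2(P_f,P_{f'})\le\Lambda^2\sum_xP_{f'}(x)(f(x)-f'(x))^2$ for all $f,f'$.
\end{itemize}
\end{assumption}

For $\lambda>0$, form (B) is form (U) with $\lambda U-b$ a vector of independent Gumbel variables \citep{yellott}. For $\lambda<0$ we first replace $f$ by $-f$, and for $\lambda=0$ we let $U$ be finite at one random point. The choice $U=0$ is zero temperature.

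Form (S) covers simulations that have not reached equilibrium. Suppose $x_{h+1}$ is a function of $x_h$ and of $f(x_h)+\mathcal N(0,s^2)$, and $X$ is uniform among $x_1,\dots,x_H$. The chain rule and data processing for $\KL$ give (S) with $\Lambda^2=H/(2s^2)$.

The risk of an estimator $\hat f$ is $\E(f(X)-\hat f(X))^2$. It is minimized by $\hat f_t^\star(x)=\E[f(x)\mid X=x,\cD_t]$. For a policy, define
\[
\cB_t=\E\big(f(X)-\hat f^\star_t(X)\big)^2,\qquad
\cM_t=\E\big(f(X)-\mu_t(X)\big)^2,\qquad
\cV_t=\E\,\sigma_t^2(X).
\]
These are the Bayes risk, the MSE studied by \citet{qing}, and the weighted variance that iVAR reduces. Their infima over all adaptive $T$-query policies are $\cB_T^*$, $\cM_T^*$ and $\cV_T^*$.

\begin{lemma}[MSE and Variance]\label{lem:mse}
Under (B), every policy satisfies
\begin{itemize}
\item[(i)] $\cV_t/(1+\lambda^2)\le\cB_t\le\cV_t$;
\item[(ii)] $0\le\cB_t-\cB_{t+1}\le(1+|\lambda|)^2(\cV_t-\cV_{t+1})$;
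\item[(iii)] $\cV_t/6\le\cM_t\le2L(\cV_t+\delta)$.
\end{itemize}
\end{lemma}

We can therefore concentrate on the variance. Define the \emph{gain} and the \emph{decoupled gain} of a policy by
\[
G=\E a(X)=\cV_0-\cV_T,\qquad \bar G=\E\bar a(X).
\]
The second is the gain of a non-adaptive design: run the policy on a simulated function, and query the real function at the same points. To compare the two, draw $m'\sim\mathcal N(0,A)$ given $(f,\cD_T)$, and replace what the policy learned by this fresh draw:
\begin{equation}\label{eq:couple}
f'=f-m+m'.
\end{equation}
For a matrix $B\succeq0$ and a probability vector $P$, write $\|v\|_B^2=v^\top Bv$ and
\[
s_B(P)=\sum_xP(x)B(x,x)-\|P\|_B^2=\sum_xP(x)\,\|\mathbf 1_x-P\|_B^2 .
\]

\begin{lemma}[Resampling Identity]\label{lem:id}
For every adaptive policy, $f'$ has the prior law on $\cX$ and is independent of $\cD_T$. Under (B),
\[
\E\KL(P_{f'}\,\|\,P_f)=\lambda^2\,\E s_A(P_{f'})\le\lambda^2\bar G .
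\]
\end{lemma}

The log-partition functions cancel in expectation, because $f$ and $f'$ have the same law, so no exponential factor appears. The right side involves only the decoupled gain, although the policy is adaptive.

Call an SID \emph{$(\Gamma,\Delta)$-decoupled}, with $\Gamma\ge1$ and $\Delta\ge0$, if $G\le\Gamma\bar G+\Delta$ for every prior satisfying Assumption~\ref{ass:k}, every $\tau\ge0$, every budget and every policy.

\begin{theorem}[Value of Adaptivity]\label{thm:dec}
Each form in Assumption~\ref{ass:sid} is decoupled:
\begin{align*}
\text{under (B),}\quad &G\le(1+|\lambda|)^2\,\bar G;\\
\text{under (U), hence under (B) for every $\lambda$,}\quad &G\le CL^3L_0^4\,(\bar G+\delta);\\
\text{under (S),}\quad &G\le(1+4\Lambda\sqrt L)^2\,(\bar G+\delta).
\end{align*}
\end{theorem}

For the second bound we cool a reweighted Boltzmann distribution to zero temperature and apply Lemma~\ref{lem:id} at every temperature on the way.

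\section{Methodology}

\subsection{Proposed Algorithm}

Let $q_t=\E[P_f\mid\cD_t]$. The rule \texttt{SID-iVAR} queries
\begin{equation}\label{eq:acq}
z_{t+1}\in\arg\max_{z\in\cZ}\alpha_t(z),\qquad
\alpha_t(z)=\sum_xq_t(x)\,\frac{k_t(x,z)^2}{\sigma_t^2(z)+\tau^2}.
\end{equation}
We assume that the maximum is attained. This is the criterion that \citet{qing} approximate, used here without their constraint set. It has no tuning parameter and does not depend on $T$, $\delta$ or $\varepsilon$. Appendix~\ref{app:mc} gives a polynomial-time Monte Carlo version.

\subsection{Theoretical Analysis}

Unstarred risks now refer to \texttt{SID-iVAR}.

\paragraph{Variance Guarantee}

\begin{theorem}[Comparison with the Optimal Policy]\label{thm:var}
Let the SID be $(\Gamma,\Delta)$-decoupled, and let $n,T\ge1$.
\begin{itemize}
\item[(i)] If $\tau>0$, then $\cV_n\le\cV_T^*+\Delta+\exp\big(-n/(\kappa\Gamma T)\big)$.
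\item[(ii)] If $\tau\ge0$ and $\cX\subseteq\cZ$, then
$\cV_n\le(1+\varepsilon)(\cV_T^*+\Delta)+\varepsilon\tau^2+\exp\big(-\varepsilon n/(2\Gamma^2T)\big)$.
\end{itemize}
\end{theorem}

\begin{corollary}[Every Temperature]\label{cor:main}
Under (B) with $\tau>0$, let
\[
n\ge\kappa T\,\min\Big\{(1+|\lambda|)^2\log(1/\delta),\ C\log^8(N/\delta)\Big\}.
\]
Then $\cV_n\le\cV_T^*+\delta$. Consequently $\cB_n\le6\cM_T^*+\delta$ and $\cM_n\le12L\cM_T^*+4L\delta$.
\end{corollary}

Thus any rate that some policy achieves on an instance transfers to \texttt{SID-iVAR}. This includes whatever can be gained from the concentration of $P_f$ or from structure in the kernel.

\paragraph{Bayes Risk Guarantee}
The next result concerns the MSE itself, and lets the competitor choose its estimator as well as its policy.

\begin{theorem}[Near Bayes-Optimality]\label{thm:bayes}
Under (B) with $\tau>0$, if $n\ge2\kappa T(1+|\lambda|)^6\varepsilon^{-1}\log(1/\delta)$, then
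\[
\cB_n\le\max\{(1+\varepsilon)\cB_T^*,\ \delta\}.
\]
\end{theorem}

\paragraph{Continuous Domains}

\begin{proposition}\label{prop:cont}
Let $\cX=[0,1]^d$, let $f$ have continuous sample paths, and let $P_f$ be the Boltzmann density with bounded measurable $b$. Then Theorem~\ref{thm:var}(i) holds with $\Gamma=(1+|\lambda|)^2$ and $\Delta=0$.

Suppose also that $\Var(f(x)-f(x'))\le c|x-x'|^{2\nu}$ for some $c,\nu>0$. Then it holds with $\Gamma=CL^3L_0^4$ and $\Delta=2\Gamma\delta$, where now $L=O_{c,\nu}\big(d\log(d(1+|\lambda|)/\delta)\big)$.
\end{proposition}

The second condition holds for the squared exponential kernel and all Mat\'ern kernels.

\paragraph{Other Performance Metrics}
Often the distribution $P_f$ is itself the object of interest. Let $\cH_t$ be the smallest value of $\E d_H^2(\hat P,P_f)$ over estimators $\hat P$ based on $\cD_t$, and let $\cH_T^*$ be its infimum over policies. Adding a constant to $f$ does not change $P_f$, so we center the criterion:
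\[
\alpha_t^{\rm c}(z)=\frac{\E\big[\Var_{x\sim P_f}k_t(x,z)\mid\cD_t\big]}{\sigma_t^2(z)+\tau^2}.
\]

\begin{theorem}[Learning the Boltzmann Distribution]\label{thm:hell}
Under (B) with $\tau>0$, the rule that maximizes $\alpha_t^{\rm c}$ satisfies $\cH_n\le\max\{(1+\varepsilon)\cH_T^*,\delta\}$ whenever
\[
n\ge64\kappa T(1+\lambda^2)\,\varepsilon^{-2}\log\big((1+\lambda^2)/\delta\big).
\]
\end{theorem}

\subsection{Analyzing Existing Approximations}

\texttt{AB-SID-iVAR} \citep{qing} replaces $q_t$ by weights proportional to $e^{\lambda\mu_t+\lambda^2\sigma_t^2/2+b}$. It searches among the points whose variance is at least the weighted average. At low temperature these weights can favor points that carry almost no mass.

\begin{proposition}\label{prop:ab}
There are instances indexed by $\lambda\to\infty$, with $\cZ=\cX$ and $\tau=1$, on which $\cV_T^*\le1/(T+1)+o(1)$ for all $T$. On them, \texttt{AB-SID-iVAR} has weighted variance at least $1/2-o(1)$ after $\lfloor e^{\lambda^2/2000}\rfloor$ queries.
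\end{proposition}

\section{Lower Bound}

Even the exact rule must pay for not planning ahead.

\begin{proposition}[Price of Myopia]\label{prop:lower}
There are $c>0$ and instances of (B) with $\tau=1$ and $\lambda,N\to\infty$, each with a budget $T$, such that $\cV_n\ge\cV_T^*+1/10$ whenever
\[
\frac nT\le c\,\max\Big\{\frac{\lambda^2}{\log^8\lambda},\ \frac{\log N}{(\log\log N)^8}\Big\}.
\]
If $\cX\subseteq\cZ$ is required, the same holds with $\lambda^{1/2}$ in place of $\lambda^2$ and $\cV_0/5$ in place of $1/10$.
\end{proposition}

Hence the factor $(1+|\lambda|)^2$ in Theorem~\ref{thm:dec} and Corollary~\ref{cor:main} is optimal up to logarithms, and a temperature-free bound must depend on $N$.

\section{Conclusions}

Self-induced weights make adaptivity useful in GP regression, but they limit the value of planning. Queries that move the Boltzmann distribution must also reduce the variance under it. One-step variance reduction therefore competes with the optimal adaptive policy on every instance, provided that the weights are averaged over the posterior after normalization. Appendix~\ref{app:lim} lists what remains open.

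\appendix

\section{Related Works}\label{app:rel}

The problem, the criterion in Eq.~\ref{eq:acq} and the estimator $\hat f^\star$ are due to \citet{qing}. Integrated variance goes back to \citet{sacks}. For fixed weights, \citet{bian} and \citet{chamon} bound the variance reduction of greedy design, and \citet{mussmann} bounds its risk. The fixed-design estimate in Eq.~\ref{eq:fixed} is of this kind, and Eq.~\ref{eq:free} adapts the one-step calculation for randomly pivoted Cholesky \citep{rpc}. In these settings the observed values do not affect the objective.

For objectives that do depend on the observations, \citet{bect} prove consistency of myopic GP rules. \citet{eced} obtain competitive bounds that depend on the size of a finite hypothesis class. \citet{golovin} and \citet{fujii} compare with the optimal policy under adaptive submodularity, or under a lower bound on an adaptive submodularity ratio. Our greedy recursion is theirs, and Theorem~\ref{thm:dec} supplies the inequality that it needs.

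Resampling what a decision tree has read is the idea behind the inequality of \citet{osss}. \citet{blanc} used that inequality to show that a greedy query rule for Boolean functions is competitive, which is the closest precedent for our argument. Using a random branch of the optimal tree as a fixed design comes from work on adaptivity gaps \citep{gupta}. Gaussian integration by parts for Gibbs weights is standard in spin glass theory \citep{talagrand}. Our Cauchy--Schwarz step over temperatures resembles the bound on cooling schedules of \citet{svv}. To our knowledge, Lemma~\ref{lem:id} and Theorem~\ref{thm:dec} are new.

\section{Methodology Details}\label{app:mc}

Draw $M$ functions from the posterior and one test point from the SID of each. Let $\hat q_t$ be the empirical distribution of these points. Then
\[
\E\big[\|\hat q_t-q_t\|_1\mid q_t\big]\le\sum_x\sqrt{q_t(x)/M}\le\sqrt{N/M}.
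\]
The fraction in Eq.~\ref{eq:acq} lies in $[0,1]$. Maximizing with $\hat q_t$ in place of $q_t$ therefore loses at most $2\sqrt{N/M}$ of expected gain per step. In the proof of Theorem~\ref{thm:var}(i), this adds $2\kappa\Gamma T\sqrt{N/M}$ to $\Delta$. The addition is at most $\delta$ once $M\ge4N(\kappa\Gamma T/\delta)^2$. Under (B), each step then takes time polynomial in $N$, $|\cZ|$, $T$, $\kappa$ and $1/\delta$.

\section{Theoretical Analysis}\label{app:proofs}

\subsection{Lemma~\ref{lem:sn}}

\begin{proof}
Put $R_x=w(x)^2/(2(a(x)+\delta))$. Integrating the hypothesis over $s\sim\mathcal N(0,1/\delta)$ gives
$\E\big[\sqrt{\delta/(a(x)+\delta)}\,e^{R_x}\big]=1$. Since $a\le1$, it follows that $\E e^{R_x}\le1/\delta$. From $R_x\le2L+e^{R_x-2L}$ we get
\[
w(Y)^2\le4L(a(Y)+\delta)+3\sum_xe^{R_x-2L}.
\]
The last term has expectation at most $3\delta/N\le2L\delta$.
\end{proof}

\subsection{Lemma~\ref{lem:mse}}

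We use the following case of the inequality of \citet{bl}. Under a density proportional to $e^{-W}$ with $\nabla^2W\succeq I$, every smooth square-integrable $h$ satisfies $\Var h\le\E|\nabla h|^2$.

\begin{proof}
Condition on $\cD_t$ and write $f(x)=\mu_t(x)+\langle\phi_x,g\rangle$ on $\cX$, with $g$ standard Gaussian and $|\phi_x|=\sigma_t(x)\le1$.

(i) Given $X=x$, the density of $g$ is proportional to $e^{-W}$ with $W=|g|^2/2-\log P_f(x)$. The Hessian $\nabla^2W=I+\lambda^2\Cov_{P_f}(\phi)$ lies between $I$ and $(1+\lambda^2)I$. Hence $\Var(f(x)\mid X=x)\le|\phi_x|^2$. Under the same law, integration by parts gives
\[
\Cov\big(f(x),\langle\phi_x,\nabla W\rangle\big)=|\phi_x|^2,\qquad
\E\langle\phi_x,\nabla W\rangle^2=\E\,\phi_x^\top\nabla^2W\phi_x\le(1+\lambda^2)|\phi_x|^2 .
\]
Cauchy--Schwarz yields $\Var(f(x)\mid X=x)\ge|\phi_x|^2/(1+\lambda^2)$. Now average over $X$.

(ii) By Eq.~\ref{eq:update}, $f=\mu_t+u\xi+r$, where $r\sim\mathcal N(0,k_{t+1})$ is independent of $\xi$. Let $h_x(\xi)=\E[f(x)\mid X=x,\xi]$. The Bayes risk decreases by $\E\Var(h_X(\xi)\mid X)\ge0$.

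The function $\log P_f(x)$ is concave in $f$. So Brascamp--Lieb applies, given $X=x$, to $\xi$ together with the standard Gaussian coordinates of $r$. It bounds the decrease by $\E h_X'(\xi)^2$. Differentiating,
\[
h_x'(\xi)=u(x)-\lambda\Cov\big(r(x),\langle P_f,u\rangle\mid X=x,\xi\big).
\]
By the proof of (i), $\Var(r(x)\mid X=x,\xi)\le1$. Therefore, in $L^2$ norms,
\[
\|h_X'(\xi)\|_2\le\|u(X)\|_2+|\lambda|\,\|\langle P_f,u\rangle\|_2\le(1+|\lambda|)\|u(X)\|_2 .
\]
The weighted variance decreases by exactly $\E u(X)^2$.

(iii) A standard normal $\zeta$ has $\E(\zeta^2-2L)_+\le2e^{-L}=2\delta/N$. Summing over $\cX$ gives $\cM_t\le2L\cV_t+2\delta$.

For the lower bound, use form (U) and condition on $U$ as well. Let
\[
F(g)=\max_x\{\mu_t(x)+U(x)+\langle\phi_x,g\rangle\},
\]
so that $\nabla F=\phi_X$ almost everywhere. Let $x_0$ attain the maximum at $g=0$. By convexity, $\omega(g)=F(g)-F(0)-\langle\phi_{x_0},g\rangle$ satisfies
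\[
0\le\omega\le\langle\phi_X,g\rangle-\langle\phi_{x_0},g\rangle .
\]
Put $v=\E|\phi_X|^2$ and $y=\E\langle\phi_X,g\rangle^2$. The display gives $y\ge\E\langle\phi_{x_0},g\rangle_+^2=|\phi_{x_0}|^2/2$, and then $\|\omega\|_2\le(1+\sqrt2)\sqrt y$.

A log-sum-exp approximation $\tilde F$ of $F$ has a nonnegative Laplacian. Since $\omega\ge0$, integration by parts gives $\E\langle\nabla\omega,\nabla\tilde F\rangle\le\E\,\omega\langle g,\nabla\tilde F\rangle$. Passing to the limit by dominated convergence,
\[
v-\sqrt{2yv}\le\E\langle\phi_X-\phi_{x_0},\phi_X\rangle\le\E\,\omega\langle g,\phi_X\rangle\le(1+\sqrt2)y .
\]
Hence $v\le(1+\sqrt2)^2y\le6y$.
\end{proof}

\subsection{Lemma~\ref{lem:id}}

Under (B), $\partial P_f(x)/\partial f(x')=\lambda P_f(x)(\mathbf 1_{x=x'}-P_f(x'))$. For a fixed $h$ and $r\sim\mathcal N(0,B)$, Gaussian integration by parts therefore gives
\begin{equation}\label{eq:stein}
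\E\langle P_{h+r},r\rangle=\lambda\,\E s_B(P_{h+r}).
\end{equation}

\begin{proof}
Given $\cD_T$, the vectors $f-\mu_T\sim\mathcal N(0,k_T)$ and $m'\sim\mathcal N(0,A)$ are independent. So $f'=\mu_0+(f-\mu_T)+m'$ has conditional law $\mathcal N(\mu_0,k_0)$, whatever the data. This proves the first claim. Next,
\[
\KL(P_{f'}\|P_f)=\lambda\langle P_{f'},m'\rangle-\lambda\langle P_{f'},m\rangle+\log Z_f-\log Z_{f'} .
\]
The last two terms are integrable and cancel in expectation. The second has mean zero, because $m$ is centered and independent of $f'$. By Eq.~\ref{eq:stein}, applied given $(f,\cD_T)$, the first has mean $\lambda^2\E s_A(P_{f'})$. Finally, $\E s_A(P_{f'})\le\E\langle P_{f'},a\rangle=\bar G$ by independence.
\end{proof}

\subsection{Theorem~\ref{thm:dec}}

For a random function $w$ on $\cX$, write $\|w\|^2=\E\sum_xw(x)^2$.

\begin{proof}[Proof for (B) and (S)]
Since $0\le a\le1$, the triangle inequality gives
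\[
\sqrt G=\big\|\sqrt{aP_f}\big\|\le\big\|\sqrt{aP_{f'}}\big\|+\big\|\sqrt{P_f}-\sqrt{P_{f'}}\big\|
=\sqrt{\bar G}+\sqrt{\E d_H^2(P_f,P_{f'})}.
\]
Under (B), Lemma~\ref{lem:id} bounds the last term by $|\lambda|\sqrt{\bar G}$.

Under (S), draw $X'\sim P_{f'}$. This point is independent of $\cD_T$, so $\E m(X')^2=\E a(X')=\bar G$. Lemma~\ref{lem:sn} applies to $w=m'$ and gives $\E m'(X')^2\le6L(\bar G+\delta)$. Thus
\[
\E d_H^2(P_f,P_{f'})\le\Lambda^2\,\E\big(m(X')-m'(X')\big)^2\le14\Lambda^2L(\bar G+\delta).\qedhere
\]
\end{proof}

For (U) we split the gain as $G=\E s_A(P_f)+\E\|P_f\|_A^2$. The first part has a bound in which the temperature does not appear.

\begin{lemma}[Thermal Part of the Gain]\label{lem:thermal}
Under (B) with $\lambda>0$, let $S=\E s_A(P_f)$ and $\rho^2=\E m(X)^2$. Then $S\le\rho/\lambda$ and $S\le\sqrt{\bar G}\,(\rho+\sqrt{\bar G})$.
\end{lemma}

\begin{proof}
Apply Eq.~\ref{eq:stein} under the prior and under the posterior:
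\[
\E\langle P_f,f-\mu_0\rangle=\lambda\E s_{k_0}(P_f),\qquad
\E\langle P_f,f-\mu_T\rangle=\lambda\E s_{k_T}(P_f).
\]
Subtracting gives $\lambda S=\E\langle P_f,m\rangle\le\rho$. Also $\E\langle P_{f'},m\rangle=0$, so Cauchy--Schwarz and Lemma~\ref{lem:id} give
\[
\lambda S=\E\langle P_f-P_{f'},m\rangle
\le\big\|\sqrt{P_f}-\sqrt{P_{f'}}\big\|\,\big\|m(\sqrt{P_f}+\sqrt{P_{f'}})\big\|
\le\lambda\sqrt{\bar G}\,(\rho+\sqrt{\bar G}).\qedhere
\]
\end{proof}

\begin{proof}[Proof for (U)]
Both $G$ and $\bar G$ are averages over $U$, so we may fix $U$ and discard the points where it is $-\infty$. At most $N$ points remain, which is all that the estimates use. Put $\ell=f+U$ and $\gamma=\bar G+\delta$.

\emph{Step 1: a cooling path with small decoupled gain.} With $r=1+\log N$, define for $\beta\ge0$
\[
P^\beta(x)\propto(\bar a(x)+\delta)^{-r}e^{\beta\ell(x)}.
\]
The function $\bar a$ is deterministic, so this is an SID of form (B) with $\lambda=\beta$. Let $G_\beta$, $\bar G_\beta$ and $S_\beta$ be the corresponding quantities for the same policy.

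Put $\vartheta(x)=(\bar a(x)+\delta)/(\bar a(X)+\delta)$. Since $X$ maximizes $\ell$, we have $P^\beta(x)\le P^\beta(x)/P^\beta(X)\le\vartheta(x)^{-r}$. Jensen's inequality gives
\[
\langle P^\beta,\vartheta\rangle\le\langle P^\beta,\vartheta^r\rangle^{1/r}\le N^{1/r}\le3 .
\]
Hence $\bar G_\beta\le3\gamma$ for all $\beta$. By the bound for (B), $G_1\le12\gamma$.

\emph{Step 2: the thermal parts.} Let $Q=\gamma+\sup_{\beta\ge1}G_\beta$, which is finite. For $\beta\ge1$, Lemma~\ref{lem:sn} gives $\rho^2\le6LQ$ in Lemma~\ref{lem:thermal}. Therefore
\begin{equation}\label{eq:S}
S_\beta\le C\sqrt{LQ}\,\min\{\sqrt\gamma,1/\beta\},\qquad
\int_1^\infty S_\beta\,\frac{d\beta}\beta\le CL_0\sqrt{LQ\gamma}.
\end{equation}
For the integral we split at $\beta=\delta^{-1/2}$ and used $\delta\le\gamma$.

\emph{Step 3: the length of the path.} We have
\[
\partial_\beta P^\beta=\sum_xP^\beta(x)\big(\ell(x)-\langle P^\beta,\ell\rangle\big)(\mathbf 1_x-P^\beta),
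\]
so $\|\partial_\beta P^\beta\|_A^2\le s_A(P^\beta)\Var_{P^\beta}\ell$. Moreover $\partial_\beta\KL(P^\beta\|P^0)=\beta\Var_{P^\beta}\ell$. For every $f$ it follows that
\[
\int_0^\infty\beta\Var_{P^\beta}\ell\;d\beta\le\max_x\log\frac1{P^0(x)}\le\log N+r\log\frac{1+\delta}\delta\le3LL_0 .
\]
By Cauchy--Schwarz in the temperature, for every $\beta\ge1$,
\[
\|P^\beta-P^1\|_A^2\le3LL_0\int_1^\infty s_A(P^{\beta'})\,\frac{d\beta'}{\beta'} .
\]

\emph{Step 4: conclusion.} Take expectations and use Eq.~\ref{eq:S}:
\[
G_\beta=S_\beta+\E\|P^\beta\|_A^2\le S_\beta+2G_1+2\E\|P^\beta-P^1\|_A^2\le24\gamma+CL^{3/2}L_0^2\sqrt{Q\gamma}.
\]
Since $\gamma\le\sqrt{Q\gamma}$, the supremum over $\beta$ gives $Q\le CL^{3/2}L_0^2\sqrt{Q\gamma}$. Thus $Q\le CL^3L_0^4\gamma$.

Almost surely, two points can tie for the maximum of $\ell$ only if their difference in $f$ is deterministic. Such points have equal values of $a$, because $A\preceq k_0$. Hence $\langle P^\beta,a\rangle\to a(X)$ almost surely, and $G=\lim_{\beta\to\infty}G_\beta\le Q$.
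\end{proof}

\subsection{Theorem~\ref{thm:var} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Fix a $T$-query policy $\pi$. After $t$ myopic steps, run $\pi$ on the same $f$ from its beginning, with fresh noise and randomness and without showing it $\cD_t$. Given $\cD_t$, this is a policy for the prior $(\mu_t,k_t)$. Let $G_t$ and $\bar G_t$ be its conditional gain and decoupled gain.

The posterior variance from both designs is at most that from the design of $\pi$ alone. Hence
\begin{equation}\label{eq:compare}
\cV_t-\cV_T(\pi)\le\E G_t\le\Gamma\,\E\bar G_t+\Delta .
\end{equation}
Put $\alpha_t^*=\max_z\alpha_t(z)$ and $e_t=\cV_t-\cV_T^*-\Delta$. Then $e_0\le1$ and $e_t-e_{t+1}=\E\alpha_t^*$.

(i) For any design $\mathbf z=(z_1',\dots,z_T')$, the reduction in covariance is
\begin{equation}\label{eq:fixed}
A=k_t(\cdot,\mathbf z)\big(k_t(\mathbf z,\mathbf z)+\tau^2I\big)^{-1}k_t(\mathbf z,\cdot)
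\preceq\kappa\sum_{i=1}^T\frac{k_t(\cdot,z_i')\,k_t(z_i',\cdot)}{\sigma_t^2(z_i')+\tau^2}.
\end{equation}
Thus $\bar G_t\le\kappa T\alpha_t^*$. Taking the infimum over $\pi$ in Eq.~\ref{eq:compare} gives $e_t\le\kappa\Gamma T(e_t-e_{t+1})$. Therefore $e_n\le(1-1/(\kappa\Gamma T))^n$.

(ii) Let $D=\operatorname{diag}(q_t)^{1/2}$. For any design, $A$ has rank at most $T$ and $0\preceq A\preceq k_t$. Hence
\begin{equation}\label{eq:free}
\langle q_t,a\rangle^2=(\operatorname{tr}DAD)^2\le T\|Dk_tD\|_F^2
=T\sum_{z\in\cX}q_t(z)\big(\sigma_t^2(z)+\tau^2\big)\alpha_t(z).
\end{equation}
By Cauchy--Schwarz and Eq.~\ref{eq:compare}, $e_t\le\Gamma\sqrt{T(\cV_t+\tau^2)(e_t-e_{t+1})}$.

If $e_n\le\varepsilon(\cV_T^*+\Delta+\tau^2)$, we are done. Otherwise the reverse inequality holds for every $t\le n$, and so $\cV_t+\tau^2\le2e_t/\varepsilon$. Then $e_{t+1}\le(1-\varepsilon/(2\Gamma^2T))e_t$ for all $t<n$.
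\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the first budget, take $\Gamma=(1+|\lambda|)^2$ and $\Delta=0$. For the second, apply the bound for (U) with $\delta'=c(\delta/N)^2$ in place of $\delta$. If $c$ is a small absolute constant, then $\Gamma\le CL^7$ and $\Delta=\Gamma\delta'\le\delta/2$, because $L^7e^{-L}$ is bounded. Theorem~\ref{thm:var}(i) gives the variance bound in both cases. The MSE bounds follow from Lemma~\ref{lem:mse}(i) and (iii).
\end{proof}

\subsection{Theorem~\ref{thm:bayes}}

\begin{proof}
Run $\pi$ after $t$ myopic steps, as above. The Bayes risk from both data sets is at most $\cB_T(\pi)$. Summing Lemma~\ref{lem:mse}(ii) over the steps of $\pi$ gives $\cB_t-\cB_T(\pi)\le(1+|\lambda|)^2\E G_t$. By Theorem~\ref{thm:dec} and Eq.~\ref{eq:fixed},
\[
\cB_t-\cB_T^*\le\kappa T(1+|\lambda|)^4(\cV_t-\cV_{t+1}).
\]
Suppose $\cB_n>(1+\varepsilon)\cB_T^*$. The Bayes risk is nonincreasing, so for $t\le n$ Lemma~\ref{lem:mse}(i) gives
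\[
\cB_t-\cB_T^*\ge\frac\varepsilon2\cB_t\ge\frac{\varepsilon\,\cV_t}{2(1+|\lambda|)^2}.
\]
Thus $\cV_t$ decays geometrically, and $\cB_n\le\cV_n\le\exp\big(-\varepsilon n/(2\kappa T(1+|\lambda|)^6)\big)\le\delta$.
\end{proof}

\subsection{Proposition~\ref{prop:cont}}

\begin{proof}
The proof of Theorem~\ref{thm:var}(i) needs only the decoupling inequality at each posterior. Let $[x]$ denote rounding to a grid of $N$ points, and put
\[
\eta^2=\E\sup_x\big|(f-\mu_0)(x)-(f-\mu_0)([x])\big|^2 .
\]
For a fixed design, the centered prior is the sum of the centered posterior and an independent centered process. By Jensen's inequality, the same expression for $r=f-\mu_t$ given $\cD_t$ is at most $\eta^2$.

Work given $\cD_t$. Let $\tilde X$ have density proportional to $e^{\lambda\mu_t(x)+\lambda r([x])+b(x)}$. Then $[\tilde X]$ follows an SID of form (B) on the grid, so Theorem~\ref{thm:dec} applies to it. Given $f$, the laws of $X$ and $\tilde X$ differ by at most $2|\lambda|\sup_x|r(x)-r([x])|$ in total variation. Also $|a(x)-a([x])|\le2\eta$, since $A\preceq k_t$ and $a\le1$. Replacing $X$ by $[\tilde X]$ therefore changes each of $G$ and $\bar G$ by at most $2(1+|\lambda|)\eta$.

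As the grid is refined, $\eta\to0$ by dominated convergence. This proves the first claim. Under the H\"older condition, Dudley's entropy bound and Gaussian concentration give $\eta=O_{c,\nu}\big(\sqrt d\,(h\sqrt d)^{\nu/2}\big)$ for mesh $h\le1/d$. Choosing $h$ so that $2(1+|\lambda|)\eta\le\delta/2$ proves the second.
\end{proof}

\subsection{Theorem~\ref{thm:hell}}

\begin{proof}
Let $\cJ_t=\lambda^2\E s_{k_t}(P_f)$. Since $s_{uu^\top}(P)=\Var_Pu$, we have $\cJ_t-\cJ_{t+1}=\lambda^2\E\max_z\alpha_t^{\rm c}(z)$. Also $\cJ_0\le\lambda^2$.

Run $\pi$ after $t$ steps, let $\hat P$ be its estimate, and form $f'$ by Eq.~\ref{eq:couple} given $\cD_t$. Conditionally on $\cD_t$, the function $f'$ has the law of $f$ and is independent of $\hat P$. Hence $\E d_H^2(\hat P,P_{f'})\ge\cH_t$. By Lemma~\ref{lem:id}, Eq.~\ref{eq:fixed} and the monotonicity of $s_B$ in $B$, we have $\E d_H^2(P_f,P_{f'})\le\kappa T(\cJ_t-\cJ_{t+1})$. The triangle inequality gives
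\begin{equation}\label{eq:H}
\sqrt{\cH_t}\le\sqrt{\cH_T^*}+\sqrt{\kappa T(\cJ_t-\cJ_{t+1})}.
\end{equation}

To compare $\cJ_t$ with $\cH_t$, write $f=\mu_t+\langle\phi,g\rangle$ as before. Put $\theta_x=\sqrt{P_f(x)}$ and $\psi_x=\phi_x-\sum_{x'}P_f(x')\phi_{x'}$. Then
\[
\nabla\theta_x=\tfrac\lambda2\theta_x\psi_x,\qquad
\nabla^2\theta_x=\tfrac{\lambda^2}4\theta_x\big(\psi_x\psi_x^\top-2\Cov_{P_f}(\phi)\big).
\]
Summing over $x$ and using $|\psi_x|\le2$,
\[
|\nabla\theta|^2=\tfrac{\lambda^2}4s_{k_t}(P_f),\qquad
\|\nabla^2\theta\|_F^2=\tfrac{\lambda^4}{16}\sum_xP_f(x)|\psi_x|^4\le\lambda^2|\nabla\theta|^2 .
\]
Let $w_j$ be the squared norm of the degree-$j$ Hermite component of $\theta$, averaged over $\cD_t$, and put $w=\sum_{j\ge1}w_j$. The last display says that $\sum_jjw_j=\cJ_t/4$ and $\sum_jj^2w_j\le(1+\lambda^2)\cJ_t/4$. Cauchy--Schwarz gives $w\le\cJ_t/4\le(1+\lambda^2)w$.

The quantity $w$ is the expected posterior variance of $\theta$, so $\cH_t\ge w$. Estimating by a posterior sample gives $\cH_t\le2w$. Hence $2\cH_t\le\cJ_t\le4(1+\lambda^2)\cH_t$.

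If $\cH_n>(1+\varepsilon)\cH_T^*$, then $\sqrt{\cH_t}-\sqrt{\cH_T^*}\ge\frac\varepsilon4\sqrt{\cH_t}$ for all $t\le n$. By Eq.~\ref{eq:H},
\[
\cJ_t-\cJ_{t+1}\ge\frac{\varepsilon^2\cJ_t}{64\kappa T(1+\lambda^2)},
\]
and therefore $\cH_n\le\cJ_n\le\delta$.
\end{proof}

\subsection{Proposition~\ref{prop:ab}}

\begin{proof}
Let $J=\lfloor e^{\lambda^2/2000}\rfloor$, and let $f(0),\dots,f(J)$ be independent standard normals. Set $b(0)=0$ and $b(j)=-\lambda^2/8$ for $j\ge1$. Outside an event of probability $Je^{-\lambda^2/1024}=o(1)$, all differences $f(j)-f(0)$ are at most $\lambda/16$. In that case $P_f(0)\ge1-Je^{-\lambda^2/16}$. Thus $\Pr(X=0)\to1$, and querying only the point $0$ gives the bound on $\cV_T^*$.

In \texttt{AB-SID-iVAR}, an unqueried point $j\ge1$ has maximal variance and so is feasible. Its unnormalized variance reduction is $\frac12e^{3\lambda^2/8}$. After one observation $y$ at $0$, the reduction from querying $0$ again is $\frac16e^{\lambda y/2+\lambda^2/4}$. This is smaller when $y\le\lambda/4$, which has probability $1-o(1)$. On that event, the point $0$ is queried at most once in the first $J$ rounds, and its variance stays at least $1/2$.
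\end{proof}

\subsection{Proposition~\ref{prop:lower}}

In the construction, a weak signal selects one of many groups of targets. A common offset, which does not affect $P_f$, distracts the myopic rule from that signal.

\begin{proof}
\emph{The instance.} For a large integer $p$, put
\[
K=2^p,\qquad\beta^2=Kp^5,\qquad R=p\beta^4,\qquad J=\lceil pe^{\beta^2}\rceil .
\]
Choose $\psi_1,\dots,\psi_J\in\{\pm R^{-1/2}\}^R$ such that
\begin{equation}\label{eq:second}
J^{-2}\sum_{j,j'}e^{\beta^2\langle\psi_j,\psi_{j'}\rangle}\le e^{1/(2p)}+1/p .
\end{equation}
Independent uniform vectors satisfy this in expectation, because $\cosh(\beta^2/R)^R\le e^{1/(2p)}$. So such a choice exists.

Let $\zeta\in\mathbb R$, $g\in\mathbb R^p$ and $h_v\in\mathbb R^R$, for $v\in\{\pm1\}^p$, be independent standard Gaussians. For a scale $\eta\le1/2$, the $N=KJ$ targets are
\[
f(v,j)=\eta\Big(\zeta+\frac{p^2}\beta\langle v,g\rangle+\langle\psi_j,h_v\rangle\Big),
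\qquad\lambda=\beta/\eta,\quad b=0 .
\]
Thus $\cV_0=\eta^2(2+1/K)$. The query points carry the coordinates $h_{v,i}$, the variables $(p^3/R)^{1/2}g_i$, and the variable $\rho\zeta$, where $\rho^2=6p^2/(KR)$.

\emph{The optimal policy.} Group $v$ has mass proportional to $e^{p^2\langle v,g\rangle}Z_v$, where
\[
Z_v=J^{-1}\sum_je^{\beta\langle\psi_j,h_v\rangle-\beta^2/2}.
\]
By Eq.~\ref{eq:second}, $Z_v$ has mean $1$ and variance $o(1)$. For $v^*=\operatorname{sign}g$,
\[
\E\sum_{v\ne v^*}e^{p^2\langle v-v^*,g\rangle}Z_v=\big(1+\E e^{-2p^2|g_1|}\big)^p-1\le(1+p^{-2})^p-1\to0 .
\]
So $X$ lies in group $v^*$ with probability $1-o(1)$.

Query each $g_i$ a total of $R$ times. Each sign is then estimated with error probability $O(p^{-3/2})$. Next, query each coordinate of $h_v$ for the estimated group $p$ times. This uses $T=2pR$ queries and gains at least $\eta^2(1-o(1))$.

\emph{The myopic rule.} Suppose its first $t\le\rho^{-2}$ queries were all at $\rho\zeta$. The law of $X$ is then unchanged, and its group is uniform by symmetry. Querying $h_{v,i}$ gains $\eta^2/(2KR)$, and querying $g_i$ gains at most $\eta^2p^2/(KR)$. Both are at most $\eta^2\rho^2/6$.

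The posterior variance of $\zeta$ is $1/(1+t\rho^2)\ge1/2$, so querying it again gains at least $\eta^2\rho^2/5$. By induction, the rule queries nothing else for
\[
n\le\rho^{-2}=\frac{TK}{12p^3}
\]
steps, and it gains at most $\eta^2/2$ in total. For large $p$ this gives $\cV_n-\cV_T^*\ge\cV_0/5$.

\emph{Parameters.} We have $Kp^5\le\log N\le2Kp^5$. With $\eta=1/2$, also $\lambda^2=4Kp^5$ and $\cV_0\ge1/2$, which proves the first claim.

For the second, add the targets to $\cZ$ and take $\eta^2=1/(KR)$. Querying a target gains at most $(3\eta^2)^2\le\eta^2\rho^2/6$, so the argument is unchanged. Now $\lambda^{1/2}=Kp^4$.
\end{proof}

\section{Limitations and Future Work}\label{app:lim}

The guarantees hold in expectation under a correctly specified prior, and they give the myopic rule more queries than its competitor. The temperature-free overhead is cubic in $\log N$ for fixed $\delta$, up to factors of $\log\log N$, whereas the lower bound is nearly linear. We do not know the true exponent. When all targets can be queried, the exponent of $\lambda$ is located only between $1/2$ and $2$.

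At arbitrary temperature, the MSE comparison in Corollary~\ref{cor:main} is with policies that predict by the posterior mean. The comparison with arbitrary estimators in Theorem~\ref{thm:bayes} costs a polynomial in $\lambda$.

Finally, the implementation in Appendix~\ref{app:mc} needs samples from the Boltzmann distributions of posterior draws. In high-dimensional continuous domains these may be expensive, and we do not analyze that cost.

\end{document}
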